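# Optimal capacity-resolution trade-off over all binary codes in attractor neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network of $N$ binary neurons can store $\alpha N$ independently remapped spatial maps, at a load $\alpha$ that drops as the maps get finer. Could a better choice of receptive fields avoid this loss? We maximize the capacity over all binary codes with position-independent mean activity, and determine the result up to absolute constants. If half of the neurons must together resolve $R$ regions, with fields that take $h$ bits to specify, the best capacity is of order $1/(\log R+\sqrt h)$. No translation-invariant code with aperiodic fields beats the inverse logarithm of the number of positions, whatever the dimension or the field shape. On the other hand, the information per synapse has no upper limit, in contrast with Gardner's two bits for independent patterns. The proofs rest on a multi-scale lower bound for the statistical dimension of cones generated by binary vectors.

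---

The hippocampus represents many environments with one population of neurons, by assigning new receptive fields to its cells in each of them. Attractor models describe this remapping with a single coupling matrix that stabilizes the activity patterns of all the maps [1–3]. Battista and Monasson [4] extended Gardner's theory of optimal learning [5] to such models, requiring $p$ positions per map to be fixed points. For round place fields in dimension $D$, a replica calculation with a Gaussian approximation led them to a capacity decaying as $(\log p)^{-D}$. They also asked how far this scaling depends on the parametrization of the manifolds.

Later studies have examined particular alternatives, including variable field sizes [6,7] and periodic fields [8]. The mean-field theory of perceptual manifolds [9] applies to general geometries, but has to be evaluated separately for each. None of these approaches says whether the trade-off belongs to the code or to the network. Counting dichotomies [10] does not settle the matter either. It limits the information per synapse to order $\log p$, which does not even force the capacity of round fields to vanish.

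In this Letter we ask for the best trade-off that any binary code can achieve. Let $X$ be a set of $p$ positions, for instance a grid on a manifold. A *code* is a probability law $\nu$ on the subsets of $X$, called *fields*, such that the mean activity $\phi_0=\nu(S\ni x)$ does not depend on $x$. Fields may otherwise have any shape, size and number of components. Neuron $i$ receives a field $S_i^\ell$ in each map $\ell=1,\dots,L$, where $L=\lfloor\alpha N\rfloor$, and all fields are drawn independently from $\nu$. The patterns are $\sigma_i^{\ell,x}=\mathbf 1[x\in S_i^\ell]$. Their optimal stability is

$$\kappa=\max_{\mathbf W}\ \min_{i,\ell,x}\ (2\sigma_i^{\ell,x}-1)\sum_{j\ne i}W_{ij}\,\sigma_j^{\ell,x},\qquad \sum_{j\neq i}W_{ij}^2=1. \tag{1}$$

The capacity $\alpha_c(\nu)$ is the supremum of the loads for which, for some $\kappa_0>0$, $\mathbb P(\kappa\ge\kappa_0)\to1$ as $N\to\infty$. This is the setting of [4], except that the code is arbitrary and that $X$ is the same in all maps.

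The number $p$ does not measure the resolution of an arbitrary code, since most neurons could be insensitive to most displacements. We therefore fix $0<\eta\le1/2$ and ask how coarse the code can be made by discarding a fraction $\eta$ of the neurons.

- The **resolution** $R_\eta$ is the smallest number of cells in a partition of $X$ such that, with probability at least $1-\eta$, a field is a union of cells.
- The **field complexity** $h_\eta$ is the base-2 logarithm of the smallest number of fields having total probability at least $1-\eta$.

Cells of linear size $\epsilon$ in dimension $D$ correspond to $R_\eta\sim\epsilon^{-D}$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem.** *(a) Every code with $R_\eta\ge2$ satisfies*

$$\alpha_c\ \le\ \frac{C}{\eta\,\big(\log R_\eta+\sqrt{h_\eta}\big)}. \tag{2}$$

*(b) Let $R\ge2$ and $h\ge1$ be such that $\log R+\sqrt h\ge1/\eta$. There is a code with $R_\eta\ge R$, $h_\eta\ge h$ and*

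$$\alpha_c\ \ge\ \frac{c}{\eta\,\big(\log R+\sqrt h\big)}. \tag{3}$$

The proofs are in the Supplemental Material (SM). The constants do not depend on $p$, on $\phi_0$ or on any geometry of $X$, and (2) remains true if the neurons have adjustable thresholds.

The mechanism behind (2) is the following. Each field $S$ has a cost $\delta(S)$, the statistical dimension [11] of a cone of constraints. It measures how many synapses a neuron uses up to reproduce $S$ in one map, and $\alpha_c\le1/\mathbb E\,\delta(S)$ (SM, Sec. I). Two nearby binary patterns differ on few neurons. Their difference is therefore almost orthogonal to differences taken at much larger distances, and the costs incurred at different scales add up. It follows that all fields of cost at most $k$ are unions of the cells of a single partition with at most $e^{Ck}$ cells. These fields also have Vapnik–Chervonenkis (VC) dimension at most $4k+1$, so they number at most $e^{Ck^2}$ when $k\ge1/2$ (SM, Sec. II). The binary character of the inputs is essential. With cosine tuning curves all the cones would lie in a plane, and no cost would exceed 2.

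The same argument shows that the logarithm cannot be avoided when all positions are treated alike.

**Corollary 1.** *Let $X$ be a finite abelian group with $p\ge2$ elements, and let $\nu$ be translation invariant. If $t(S)$ is the number of distinct translates of $S$, then*

$$\alpha_c\ \le\ \frac{C}{\mathbb E\log t(S)}. \tag{4}$$

*On every such group, some invariant code has $\mathbb E\log t(S)=\frac12\log p$ and $\alpha_c\ge c/\log p$.*

Aperiodic fields have $t(S)=p$, whether they are round, multi-peaked or fractal. In particular, (4) gives $\alpha_c\le C/\log p$ for the code of [4] sampled on a fine grid. We neither use nor test the exponent predicted there for that code. Without any symmetry, the capacity still vanishes as soon as the fields vary continuously from cell to cell.

**Corollary 2.** *Let $\nu$ be a code on a countably infinite set, and let $\nu_p$ be its restriction to the first $p$ positions. If $\nu$ is not purely atomic, then $\alpha_c(\nu_p)\to0$.*

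The codes that attain (3) combine two kinds of fields (SM, Sec. III). Dense *scaffold* fields signal the binary digits of the position. Sparse *place* fields are each confined to one small tile, inside which they are bounded by a staircase with $n$ steps, each height being specified with $n$ bits. A place field thus carries about $n^2$ bits. It is nevertheless a threshold function of only $O(n)$ scaffold variables, and costs $O(n)$ synapses. Its margin is exponentially small in $n$, but the place fields are so sparse that their cross-talk is smaller still.

These codes store far more information than independent patterns do. With $H(\nu)$ the Shannon entropy of a field, the stored patterns contain $\alpha H(\nu)$ bits per synapse. For unbiased independent patterns this is at most 2 [5].

**Corollary 3.** *For every $n\ge3$ there is a code that distinguishes all of its $p=n2^{4n}$ positions and has $\alpha_c\ge c$ and $H(\nu)\ge n$ bits.*

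Neither the number of positions nor the information per synapse is therefore bounded at fixed load. The price, which (2) shows to be unavoidable, is that only a vanishing fraction of the neurons resolve fine detail in any given map. If half of them must do so, the information $\alpha_c h_{1/2}$ is at most $C\sqrt{h_{1/2}}$, and this order is reached.

The ingredients of the construction have precedents. There are $2^{\Theta(n^2)}$ threshold functions of $n$ bits [12], and hence $2^{\Theta(N^3)}$ distinct networks of $N$ neurons [13]. A grid-cell scaffold drives the hippocampal layer in the model of [14]. Here the role of each neuron is redrawn at random in every map, so that one row of $\mathbf W$ has to serve all roles.

Several questions remain. First, our constants are not sharp, and the best prefactor of $1/\log p$ among invariant codes is unknown. Secondly, we take $N\to\infty$ at fixed code and only require stability. Finite-size effects and basins of attraction may matter greatly for the codes attaining (3), whose margins are small. Thirdly, those codes are not translation invariant on a manifold. We do not know whether invariant codes in a fixed dimension can store an unbounded amount of information per synapse.

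---

# Supplemental Material

## I. Storage results: from networks to convex cones

### A. Notation and tools

Let $\mathcal H$ be the space of real functions on the support of $\nu$ that have zero mean, with scalar product $\langle u,v\rangle=\sum_S\nu(S)u(S)v(S)$. Choose $M=M(\nu)$ such that $2|u(S)|\le M|u|$ for all $u$ and $S$. Position $x$ is represented by $\psi_x(S)=\mathbf 1[x\in S]-\phi_0$, which belongs to $\mathcal H$.

Given a field $S$ in the support, set $\xi_x=1$ for $x\in S$ and $\xi_x=-1$ otherwise. Define

$$\mathcal C(S)=\mathrm{cone}\{\psi_y-\psi_x:\ y\in S,\ x\notin S\},\qquad \mathcal C^+(S)=\mathrm{cone}\{\xi_x\psi_x:\ x\in X\},$$

with $\mathcal C(\emptyset)=\mathcal C(X)=\{0\}$. The statistical dimension of a closed convex cone is $\mathbb E|\Pi g|^2$, where $\Pi$ is the projection onto the cone and $g$ is a standard Gaussian vector [11]. It is monotone under inclusion and equals $1/2$ for a ray. We write $\delta(S)$ and $\delta^+(S)$ for the dimensions of the two cones, and $\bar\delta$ and $\bar\delta^+$ for their averages over $\nu$.

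We use four known results.

**Convex Gaussian min-max theorem** ([15], Theorem II.1 and Eq. (21)). Let $T\subset\mathbb R^d$ be nonempty, convex and compact. Let $G\in\mathbb R^{m\times d}$, $g\in\mathbb R^d$ and $\gamma\in\mathbb R^m$ have independent standard Gaussian entries. Then

$$\mathbb P\Big(\min_{u\in T}|Gu|>1\Big)\le2\,\mathbb P\Big(\min_{u\in T}\big(|u||\gamma|+\langle g,u\rangle\big)_+\ge1\Big). \tag{S1}$$

**Mendelson's small-ball inequality** ([16], Proposition 5.1). Let $A$ have i.i.d. rows $a_1,\dots,a_m$, and put $\zeta=m^{-1/2}\sum_j\varepsilon_ja_j$ with independent random signs $\varepsilon_j$. For any set $E$ and any $t>0$, with probability at least $1-e^{-t^2/2}$,

$$\inf_{u\in E}|Au|\ \ge\ \frac{\sqrt m}4\,\inf_{u\in E}\mathbb P\big(|\langle a_1,u\rangle|\ge\tfrac12\big)-2\,\mathbb E\sup_{u\in E}\langle\zeta,u\rangle-\frac t4 . \tag{S2}$$

**Sudakov's inequality** [17]. If $u_1,\dots,u_b$ have mutual distances at least $s$, then $\mathbb E\max_i\langle g,u_i\rangle\ge c\,s\sqrt{\log b}$.

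**Sauer–Shelah lemma** [17]. A family of subsets of an $R$-point set with VC dimension $v$ has at most $(R+1)^v$ members.

### B. Upper bound on the capacity

The next two lemmas are rigorous bounds, for binary patterns, of the type given by the replica formulas of [4,9].

**Lemma 1.** *Every code satisfies $\alpha_c\le1/\bar\delta$.*

*Proof.* Suppose $\alpha\bar\delta>1$. Consider neuron $N$, write $S^\ell=S_N^\ell$, and put $m=N-1$. For $u=(u^1,\dots,u^L)\in\mathcal H^L$ define

$$(Au)_j=\sum_\ell u^\ell(S_j^\ell),\qquad j=1,\dots,m.$$

The rows of $A$ are independent and centered, have identity covariance, and are independent of the $S^\ell$.

*Step 1: duality.* Let a unit row $W$ achieve stability $\kappa_0>0$. Subtracting the inputs at $y\in S^\ell$ and $x\notin S^\ell$ gives $\sum_jW_j(\psi_y-\psi_x)(S^\ell_j)\ge2\kappa_0$. A threshold would cancel in this difference.

Each generator of $\mathcal C(S^\ell)$ has norm at most 1 and takes the value 1 at $S^\ell$. Taking nonnegative combinations, we find for all $u\in\prod_\ell\mathcal C(S^\ell)$

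$$2\kappa_0\sum_\ell u^\ell(S^\ell)\le|Au|,\qquad u^\ell(S^\ell)\ge|u^\ell|. \tag{S3}$$

Choose $B$ such that $\alpha\,\mathbb E\big[|\Pi_{\mathcal C(S)}g|^2\,\mathbf 1(|\Pi_{\mathcal C(S)}g|\le B)\big]>1$, the average being over $S$ and $g$. Introduce the convex compact set

$$T=\Big\{u:\ u^\ell\in\mathcal C(S^\ell),\ \ |u^\ell|\le B,\ \ \sum_\ell u^\ell(S^\ell)\ge m/B\Big\}.$$

By (S3), it suffices to show that $m^{-1}\min_T|Au|\to0$ in probability.

*Step 2: Gaussian rows.* Take $g=(g^1,\dots,g^L)$ and $\gamma$ as in (S1). Let $\hat u^\ell=\Pi_{\mathcal C(S^\ell)}(-g^\ell)$ if this vector has norm at most $B$, and $\hat u^\ell=0$ otherwise. By the law of large numbers, $|\hat u|^2>\max(m,|\gamma|^2)$ with probability tending to 1. On this event,

$$\sum_\ell\hat u^\ell(S^\ell)\ge|\hat u|^2/B\ge m/B,\qquad |\hat u||\gamma|+\langle g,\hat u\rangle=|\hat u||\gamma|-|\hat u|^2<0 .$$

Hence, for $(S^\ell)$ in a set of probability tending to 1, $T$ is nonempty and (S1) gives $\mathbb P(\min_T|Gu|>1)=o(1)$. We condition on such fields from now on.

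The set $T$ has radius $O(\sqrt m)$ and dimension $O(m)$. It therefore contains an $\varepsilon\sqrt m$-net $T'$ with $\log|T'|\le C_\varepsilon m$. Put $F(A)=m^{-1}\min_{T'}|Au|^2$.

With probability $1-o(1)$ we have $F(G)\le(1+\varepsilon\sqrt m\,\|G\|)^2/m$, and in all cases $F(G)\le B^2L\|G\|^2/m$. Since $\mathbb E\|G\|^4=O(m^2)$, we get $\mathbb EF(G)\le C_1\varepsilon^2m+o(m)$, with $C_1$ independent of $\varepsilon$.

*Step 3: binary rows.* We replace the rows one at a time, in the manner of [18]. The free energy

$$f(A)=-\beta^{-1}\log\sum_{u\in T'}e^{-\beta|Au|^2/m}$$

is within $C_\varepsilon m/\beta$ of $F(A)$. Row $j$ enters it only through the additive term $-\beta^{-1}\log Y$, where

$$Y=\sum_{u}\mu(u)\,e^{-\beta z(u)^2},\qquad z(u)=(Au)_j/\sqrt m,$$

and $\mu$ is the Gibbs measure defined by the other rows.

Each $z(u)$ is a sum of $L$ independent centered terms bounded by $MB/\sqrt m$. By the multivariate central limit theorem, for every fixed $k$, replacing row $j$ by a Gaussian row changes $\mathbb E\exp(-\beta\sum_{a\le k}z(u_a)^2)$ by $o(1)$, uniformly in $u_1,\dots,u_k\in T$. Every moment of $Y$ thus changes by $o(1)$, uniformly in $\mu$. As $0<Y\le1$, polynomial approximation extends this to $\mathbb E\min(-\log Y,K)$ for every fixed $K$.

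Jensen's inequality gives $0\le-\log Y\le\beta\sum_u\mu(u)z(u)^2$. The right-hand side has a uniformly bounded second moment for both kinds of rows, so the truncation error is $O(1/K)$. Each replacement therefore changes $\mathbb Ef$ by $o(1)$, uniformly, and the $m$ replacements change it by $o(m)$. Consequently

$$\limsup_{N\to\infty}\ m^{-2}\,\mathbb E\min_T|Au|^2\le C_1\varepsilon^2+2C_\varepsilon/\beta .$$

Let $\beta\to\infty$, then $\varepsilon\to0$. ∎

### C. Lower bound on the capacity

**Lemma 2.** *Suppose that for every $S$ in the support there is $v_S\in\mathcal H$ with $\xi_x\langle v_S,\psi_x\rangle\ge1$ for all $x$. Then $\alpha_c\ge c/\bar\delta^+$.*

*Proof.* Consider neuron $N$ again, and now put $m=\lfloor(N-1)/2\rfloor$. We use rows of the form $W_{2j-1}=-W_{2j}=w_j/\sqrt2$ for $j\le m$, any remaining coupling being zero. Accordingly, set

$$(Au)_j=2^{-1/2}\sum_\ell\big[u^\ell(S^\ell_{2j-1})-u^\ell(S^\ell_{2j})\big].$$

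The rows of $A$ are i.i.d. with identity covariance. The terms of the sum are independent, symmetric, and bounded by $M|u^\ell|$.

*Step 1: duality.* By the minimax theorem, the best stability over $|w|\le1$ equals $\min_\lambda|Au(\lambda)|$. Here $\lambda$ ranges over probability vectors on the pairs $(\ell,x)$, and $u^\ell(\lambda)=\sum_x\lambda_{\ell x}\xi^\ell_x\psi_x$. Pairing $u^\ell(\lambda)$ with $v_{S^\ell}$ and summing over $\ell$ gives $1\le\sqrt L\,|u(\lambda)|\max_S|v_S|$.

It is thus enough to prove that, with a failure probability exponentially small in $N$,

$$|Au|\ge c_\nu\sqrt m\,|u|\qquad\text{for all }u\in\mathcal K=\prod_\ell\mathcal C^+(S^\ell), \tag{S4}$$

for some $c_\nu>0$. A union bound then covers all $N$ neurons. The constant $c_\nu$ may depend on the code, but the admissible range of $\alpha\bar\delta^+$ must not. For this reason we treat spread and concentrated vectors separately.

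*Step 2: two classes of vectors.* Let $s=1/(3+M^2)$ and $J=\lceil M^2/s^2\rceil$. For $u\in\mathcal K$, let $u'\in\mathcal K$ be obtained by setting the $J$ blocks of largest norm to zero. Each block of $u'$ has norm at most $|u|/\sqrt J$. Every nonzero $u\in\mathcal K$ is a positive multiple of an element of

$$E_1=\{u\in\mathcal K:\ |u'|=1,\ |u|\le1/s\}\quad\text{or}\quad E_2=\{u\in\mathcal K:\ |u|=1,\ |u'|\le s\}.$$

A sum of independent centered terms, each bounded by $b$ and with total variance 1, has fourth moment at most $3+b^2$. By the Paley–Zygmund inequality, its modulus is at least $1/2$ with probability at least $1/(4(3+b^2))$.

On $E_2$, taking $b=M$ gives the probability $s/4$. On $E_1$ we apply the bound to $(Au')_1$ with $b=1$. Adding the independent symmetric variable $(A(u-u'))_1$ at worst halves the probability, which is therefore at least $1/32$.

*Step 3: widths.* By Hoeffding's inequality, $\sum_\ell\delta^+(S^\ell)\le2L\bar\delta^+$ outside an event of exponentially small probability. Condition on such fields.

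The blocks $\zeta^\ell$ of the vector $\zeta$ in (S2) are identically distributed, converge in law to $g$, and have bounded fourth moments. Hence $\mathbb E|\Pi_{\mathcal K}\zeta|^2\le3L\bar\delta^+$ for large $N$, and $\mathbb E\max_\ell|\zeta^\ell|=O(L^{1/4})$. Moreover,

$$\langle\zeta,u\rangle\le|u'|\,|\Pi_{\mathcal K}\zeta|+\sqrt J\,|u|\max_\ell|\zeta^\ell| .$$

With $s_1=1$ and $s_2=s$, inequality (S2) now gives

$$\inf_{E_i}|Au|\ \ge\ s_i\Big(\frac{\sqrt m}{128}-2\sqrt{3L\bar\delta^+}\Big)-o(\sqrt N)-\frac t4,\qquad i=1,2.$$

If $\alpha\bar\delta^+$ is below a small absolute constant, the bracket is at least $\sqrt m/256$. Taking $t=s\sqrt m/256$ proves (S4) with $c_\nu=s^2/512$. ∎

## II. Geometrical results: the fields of low cost

Let $\mathcal F_k$ be the family of fields in the support of $\nu$ with $\delta(S)\le k$.

### A. A common coarse-graining

**Lemma 3.** *For every $k\ge0$ there is a partition of $X$ into at most $e^{Ck}$ cells such that every member of $\mathcal F_k$ is a union of cells.*

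*Proof.* The quantity $d(x,y)=|\psi_x-\psi_y|^2$ is the probability that a field separates $x$ from $y$. It is a pseudo-metric bounded by 1.

*Step 1: a tree of cells.* We build nested partitions, in the spirit of the majorizing measure method [19]. The only cell of level 0 is $X$. In a cell $A$ of level $i$, choose a maximal set of *centers* with mutual $d$-distances greater than $2^{-i-2}$, and attach each point of $A$ to a nearest center. This divides $A$ into $b(A)\ge1$ cells of level $i+1$. Cells of level $i$ have $d$-diameter at most $2^{-i}$.

For a cell $A$ with ancestors $X=A_0\supset\dots\supset A_j=A$, write $b_i=b(A_i)$ and $\omega(A)=\sum_{i=0}^j\log b_i$. Say that $S$ *splits* $A$ if $A$ meets both $S$ and its complement. We claim that, for an absolute constant $c_1>0$,

$$S\text{ splits }A\quad\Longrightarrow\quad\delta(S)\ge c_1\,\omega(A). \tag{S5}$$

*Step 2: the contribution of one scale.* If $S$ splits $A$, it splits every $A_i$. Put

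$$U_i=\{0\}\cup\{\psi_y-\psi_x:\ y\in A_i\cap S,\ x\in A_i\setminus S\}\subset\mathcal C(S).$$

When $b_i\ge2$, the set $U_i$ contains at least $\max(2,b_i/2)\ge\sqrt{b_i}$ elements with mutual squared distances greater than $2^{-i-2}$. Indeed, if two or more centers lie on the same side of $S$, take the centers on the more populated side and pair each with one fixed point of $A_i$ on the other side. Otherwise there are exactly two centers, on opposite sides, and we take their difference together with $0$.

Let $u_i$ maximize $\langle g,u\rangle$ over $U_i$. Sudakov's inequality gives

$$\mathbb E\langle g,u_i\rangle\ge c\,2^{-i/2}\sqrt{\log b_i}. \tag{S6}$$

This also holds when $b_i=1$, because $0\in U_i$.

*Step 3: adding the scales.* Elements of $U_i$ take values in $\{0,\pm1\}$, and are nonzero with probability at most $2^{-i}$. Hence $|\langle u_i,u_{i'}\rangle|\le2^{-\max(i,i')}$, whatever the value of $g$. The vector

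$$u=\sum_{i=0}^j2^{i/2}\sqrt{\log b_i}\;u_i\ \in\ \mathcal C(S)$$

therefore satisfies

$$|u|^2\le\sum_{i,i'}2^{-|i-i'|/2}\sqrt{\log b_i\,\log b_{i'}}\le6\,\omega(A).$$

By (S6), $\mathbb E\langle g,u\rangle\ge c\,\omega(A)$. Since $\langle g,u\rangle\le|\Pi_{\mathcal C(S)}g|\,|u|$, we obtain $c\,\omega(A)\le\sqrt{6\,\omega(A)\,\delta(S)}$. This proves (S5).

*Step 4: stopping.* Descend each branch of the tree until the first cell with $\omega(A)>k/c_1$, or until a fixed level at which all cells have diameter zero. The stopping cells partition $X$. By (S5) and the definition of $d$, no member of $\mathcal F_k$ splits any of them.

Give $X$ mass 1, and let each cell share its mass equally among its children. A stopping cell other than $X$ has mass $e^{-\omega(\text{parent})}\ge e^{-k/c_1}$. There are thus at most $e^{k/c_1}$ stopping cells. ∎

### B. Counting the fields

**Lemma 4.** *The VC dimension of $\mathcal F_k$ is at most $4k+1$. For $k\ge1/2$, $|\mathcal F_k|\le e^{Ck^2}$.*

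*Proof.* Suppose that $\mathcal F_k$ shatters the $2q$ points $x_1,y_1,\dots,x_q,y_q$, and let $a_i=\psi_{y_i}-\psi_{x_i}$. For each $\varepsilon\in\{\pm1\}^q$, some $S_\varepsilon\in\mathcal F_k$ has $a_i(S_\varepsilon)=\varepsilon_i$ for all $i$. The $a_i$ are therefore linearly independent, and $\mathcal C(S_\varepsilon)$ contains $\mathcal C_\varepsilon=\mathrm{cone}\{\varepsilon_ia_i\}$.

We average over $\varepsilon$, using a simple case of the projection count of [20]. For $I\subset\{1,\dots,q\}$, let $P_I$ be the orthogonal projection onto the span of $\{a_i\}_{i\in I}$. The projection of $g$ onto $\mathcal C_\varepsilon$ has nonzero coefficients exactly on $I$ if and only if two conditions hold:

- for $i\in I$, the coefficient of $a_i$ in $P_Ig$ has sign $\varepsilon_i$;
- for $i\notin I$, $\varepsilon_i\langle g-P_Ig,a_i\rangle\le0$.

In that case the projection equals $P_Ig$. Almost surely, these conditions select exactly one $\varepsilon$ for each $I$. Hence

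$$\sum_\varepsilon\mathbb E|\Pi_{\mathcal C_\varepsilon}g|^2=\sum_I\mathbb E|P_Ig|^2=\sum_I|I|=q\,2^{q-1}.$$

Some $S_\varepsilon$ thus has cost at least $q/2$. So $q\le2k$, which gives the bound on the VC dimension. The Sauer–Shelah lemma, applied to the cells of Lemma 3, gives $|\mathcal F_k|\le(e^{Ck}+1)^{4k+1}$. ∎

### C. Proof of the upper bounds

*Part (a) of the Theorem.* Put $k=\bar\delta/\eta$. Markov's inequality gives $\nu(\mathcal F_k)\ge1-\eta$. A field other than $\emptyset$ and $X$ has cost at least $1/2$, since its cone contains a ray. The assumption $R_\eta\ge2$ therefore forces $k\ge1/2$. Lemmas 3 and 4 give $\log R_\eta\le Ck$ and $h_\eta\le Ck^2$. Thus $\bar\delta\ge c\,\eta(\log R_\eta+\sqrt{h_\eta})$, and Lemma 1 yields (2). ∎

*Inequality (4).* Translations act isometrically on $\mathcal H$, so all translates of $S$ have the same cost. They are therefore all unions of cells of the partition of Lemma 3 with $k=\delta(S)$. If $x$ and $y$ share a cell, no translate of $S$ separates them, so $x-y$ is a period of $S$. Each cell thus lies in one coset of the group of periods, which has index $t(S)$. Hence $\log t(S)\le C\delta(S)$. Average over $S$ and apply Lemma 1. ∎

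For the code of [4], $S$ is the trace on the grid of a ball of radius less than $1/2$ in the unit torus. The first Fourier coefficient of such a ball along each axis is nonzero. On a fine enough grid the same holds for $S$, uniformly in the center. This excludes nonzero periods, so $t(S)=p$.

*Corollary 2.* Let the non-atomic part of $\nu$ have mass $2\eta>0$. The largest mass that this part gives to a single trace on the first $p$ positions tends to zero. Otherwise, compactness of $\{0,1\}^{\mathbb N}$ would produce an atom. A family of traces with probability at least $1-\eta$ must capture mass at least $\eta$ from this part, so $h_\eta(\nu_p)\to\infty$. In particular $R_\eta(\nu_p)\ge2$ for large $p$, and (2) applies. ∎

## III. Optimal codes: digit scaffold and sparse place fields

### A. An upper bound on the cost

**Lemma 5.** *Let $V$ be a subspace of $\mathcal H$ such that every $\psi_x$ lies within distance $\rho$ of $V$. If $v\in\mathcal H$ satisfies $\xi_x\langle v,\psi_x\rangle\ge1$ for all $x$, then*

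$$\delta^+(S)\le2\dim V+C\rho^2|v|^2\log(2p).$$

*Proof.* By polarity and the symmetry of $g$, $\delta^+(S)$ is the mean squared distance from $g$ to the cone $\{w:\ \xi_x\langle w,\psi_x\rangle\ge0\ \text{for all }x\}$. Write $g=g_V+g_\perp$ and $Z=\max_x|\langle g_\perp,\psi_x\rangle|$. Each variable in this maximum is a centered Gaussian of variance at most $\rho^2$, so $\mathbb EZ^2\le C\rho^2\log(2p)$. The vector $w=g_\perp+Zv$ belongs to the cone, and $|g-w|^2\le2|g_V|^2+2Z^2|v|^2$. ∎

### B. Definition of the code

Fix $n\ge3$ and $0<\eta\le1/2$. A position is a triple

$$x=(a,s,b),\qquad a\in\{0,1\}^{3n},\quad s\in\{1,\dots,n\},\quad b\in\{0,\dots,2^n-1\},$$

so that $p=n2^{4n}$. One may think of $a$ as labeling a tile, and of $(s,b)$ as coordinates within it. There are three kinds of fields.

1. **Constant fields.** The set $T_0=X$ and its complement $\emptyset$ each have probability $q_0=\frac12(1-\frac74\eta)\ge\frac1{16}$.

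2. **Scaffold fields.** Let $T_1,\dots,T_{5n}$ be the $4n$ sets on which a given binary digit of $a$ or $b$ equals 1, and the $n$ sets on which $s$ takes a given value. Each $T_k$, and each complement $T_k^c$, has probability $q_k=\eta/(40n)$.

3. **Place fields.** For $a_0\in\{0,1\}^{3n}$, $\theta\in\{1,\dots,2^n-1\}^n$ and a choice of sign, take
$$\{x:\ a=a_0,\ \ \pm(2\theta_s-2b-1)>0\}.$$
These fields are equally likely, with total probability $3\eta/2$.

All these sets are distinct, and the probabilities sum to 1. Every position belongs to a fraction $2^{-3n-1}$ of the place fields, and to one member of each complementary pair. The mean activity is therefore constant, and $|\phi_0-\frac12|\le\frac34\eta$.

Any family of fields with probability at least $1-\eta$ contains at least a third of the place fields. These number $2^{3n+1}(2^n-1)^n\ge2^{3n+n^2}$. They are nonempty, evenly distributed among the tiles, and each confined to its tile. It follows that

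$$h_\eta\ge n^2,\qquad R_\eta\ge2^{3n}/3\ge e^n,\qquad H(\nu)\ge\tfrac32\,\eta\,n^2. \tag{S7}$$

### C. Capacity of the code

For $k=0,\dots,5n$, let $\tau_k(x)=1$ on $T_k$ and $-1$ elsewhere. Let $e_k\in\mathcal H$ take the values $\pm(2q_k)^{-1/2}$ at the fields $T_k$ and $T_k^c$ respectively, and vanish at all other fields. The $e_k$ are orthonormal, and

$$\langle e_k,\psi_x\rangle=\sqrt{q_k/2}\;\tau_k(x). \tag{S8}$$

*Non-constant fields.* Let $V$ be spanned by the $e_k$ and by the centered indicator of the event that $S$ is a place field. Then $\dim V=5n+2$. The component of $\psi_x$ orthogonal to $V$ equals $\mathbf 1[x\in S]-2^{-3n-1}$ on place fields, and vanishes on all other fields. We may thus take $\rho^2=\eta\,2^{-3n}$.

For a place field, consider

$$f(x)=\pm(2\theta_s-2b-1)-2^{n+1}\,\#\{j:\ a_j\ne a_{0,j}\}.$$

The first term is an odd integer of modulus less than $2^{n+1}$. Hence $\xi_xf(x)\ge1$ for all $x$. The indicators of the digits and of the values of $s$ all have the form $(\tau_0\pm\tau_k)/2$, so

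$$f=\sum_kc_k\tau_k,\qquad\sum_k|c_k|\le Cn2^n .$$

For a scaffold field, take $f=\pm\tau_k$ instead. In both cases, by (S8), the vector $v=\sum_kc_k\sqrt{2/q_k}\,e_k$ satisfies $\langle v,\psi_x\rangle=f(x)$ and $|v|^2\le Cn^34^n/\eta$. Lemma 5 gives

$$\delta^+(S)\le10n+4+Cn^42^{-n}\le Cn .$$

*Constant fields.* Take for $V$ the line spanned by $e_0$. The component of $\psi_x$ orthogonal to $V$ equals $\frac12-\phi_0$ on the constant fields. It is bounded by 1 on the other fields, whose total probability is $7\eta/4$. So we may take $\rho^2=C\eta$. With $v=\pm\sqrt{2/q_0}\,e_0$ we have $|v|^2\le32$, and Lemma 5 gives $\delta^+(S)\le2+C\eta n$.

Averaging over the fields, $\bar\delta^+\le C(1+\eta n)$. The vectors $v$ just constructed verify the hypothesis of Lemma 2, and so

$$\alpha_c\ge\frac c{1+\eta n}. \tag{S9}$$

*Part (b) of the Theorem.* Put $\Lambda=\log R+\sqrt h$, so that $\Lambda\ge1/\eta\ge2$, and choose $n=\max(3,\lceil\Lambda\rceil)\le2\Lambda$. By (S7), $R_\eta\ge R$ and $h_\eta\ge h$. Since $1+\eta n\le3\eta\Lambda$, (S9) gives (3). ∎

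*Corollary 3.* Choose $\eta=1/n$ in (S7) and (S9). The scaffold fields distinguish all the positions. ∎

### D. An invariant code attaining the logarithm

Give each singleton of $X$ probability $1/(2p)$, and give $X$ and $\emptyset$ probability $q_0=1/4$ each. This code is translation invariant, and $\mathbb E\log t(S)=\frac12\log p$.

Let $V$ be spanned by $e_0$, defined as above, and by the centered indicator of the event that $S$ is a singleton. Then we may take $\rho^2=1/(2p)$. For $S=\{y\}$, let $\chi$ be the centered indicator of that one field, and put

$$v=4p\,\chi+\sqrt8\,(2\phi_0-1)\,e_0 .$$

Since $\langle\chi,\psi_x\rangle=(\mathbf 1[x=y]-\phi_0)/(2p)$, we have $\langle v,\psi_x\rangle=\xi_x$ and $|v|^2\le8p+8$. For the constant fields take $v=\pm\sqrt8\,e_0$. Lemmas 5 and 2 give $\bar\delta^+\le C\log p$ and $\alpha_c\ge c/\log p$, which completes the proof of Corollary 1. ∎
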